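\documentclass[letterpaper,10pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend,ruled]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\SetKwInput{KwInput}{Input}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\dev}{\mathrm{dev}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\tP}{\widetilde{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\title{The Minimax Regret of Reinforcement Learning\\ with Uncertain Episode Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

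\begin{document}
\maketitle

\begin{abstract}
We study tabular reinforcement learning in which every episode ends after a random number $H$ of steps. For this problem, Mandal et al.\ (2023) proved a regret bound of order $T^{p/(2p-1)}$ over $T$ episodes when $\Pr(H\ge h)=h^{-p}$. We determine the minimax regret, up to logarithmic factors, for every length distribution with finite mean and $\Pr(H\ge2)$ bounded away from zero. With $S$ states and $A$ actions it is
\[
\inf_{N}\Big\{\sqrt{SAT\,\E[\min(H,N)^2]}+T\,\E[(H-N)_+]\Big\},
\]
for every $T$ and with no lower-order term. For polynomial tails this is $\sqrt{SAT}$ when $p\ge 2$, and $(SA)^{1-1/p}T^{1/p}$ when $1<p<2$. The rate is attained by an efficient algorithm that knows nothing about the length distribution, while the lower bound holds even for learners that know it. We also give a guarantee for length distributions that drift over time.
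\end{abstract}

\section{Introduction}
In many episodic problems the learner neither controls nor foresees the end of an episode. A visitor to a website, for instance, leaves at a random time. Mandal, Radanovi\'c, Gan, Singla and Majumdar~\cite{MRG+23} model this by drawing the length $H$ of each episode from a distribution. The reward of step $h$ is then weighted by $\gamma(h)=\Pr(H\ge h)$, which acts as a general discount function. Their main theorem bounds the regret of a variant of UCB-VI that plans up to a cut-off $N$. Up to factors depending on $\gamma$, the bound is $\sqrt{SATN}+T\sum_{h\ge N}\gamma(h)$.

This bound charges every episode for the full cut-off, although few episodes get that far. It therefore exceeds $\sqrt T$ by a power of $T$ for every polynomial tail, however light. It also comes with no lower bound. We ask how much regret a given length distribution actually forces, and show that the answer is
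\begin{equation}\label{eq:psi}
\Psi=\inf_{N\in\{0,1,2,\dots\}}\Big\{\sqrt{SAT\,\E[(H\wedge N)^2]}+T\,\E[(H-N)_+]\Big\}.
\end{equation}

\textbf{Our Contributions}: Throughout, $\tO$ hides powers of logarithms of $S$, $A$, $T$, the mean length, and the inverse failure probability.
\begin{itemize}
\item We give an efficient algorithm with regret $\tO(\Psi)$ for every length distribution with finite mean and all $S,A,T$ (Theorem~\ref{thm:main}). In particular, the regret is at most $\tO(\sqrt{SAT\,\E[H^2]})$.
\item The same bound holds when the distribution is unknown, and no cut-off has to be supplied (Theorem~\ref{thm:unknown}). We also allow the distribution to drift within a variation budget (Corollary~\ref{cor:drift}), a version of a question raised in~\cite{MRG+23}.
\item We prove a lower bound for each individual distribution (Theorem~\ref{thm:lower}). It equals $\Psi$ up to the factor $\Pr(H\ge2)$ and the square root of a logarithm.
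\end{itemize}
The table compares the resulting rates, with logarithms and constants depending on $p$ omitted. The earlier bounds require $T$ to be large.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|c|c}
$\gamma(h)$ & \cite{MRG+23}, $\gamma$ known & \cite{MRG+23}, $\gamma$ unknown & This paper (both cases, tight)\\\hline
$h^{-p}$, $p\ge2$ & $\sqrt{SA}\,T^{p/(2p-1)}$ & $\sqrt{SA}\,T^{(p+1)/(2p)}$ & $\sqrt{SAT}$\\
$h^{-p}$, $1<p<2$ & $\sqrt{SA}\,T^{p/(2p-1)}$ & -- & $(SA)^{1-1/p}\,T^{1/p}$\\
$\gamma^{h-1}$, $\gamma\ge\frac12$ & $\sqrt{SAT}/(1-\gamma)^{3/2}$ & $\sqrt{SAT}/(1-\gamma)^{3/2}$ & $\sqrt{SAT}/(1-\gamma)$
\end{tabular}
\end{center}

Two natural approaches fall short of $\Psi$. The first adds the step number to the state. This forgoes sharing data between steps and brings back the factor $\sqrt N$. The second shares the data and uses Bernstein bonuses. The usual analysis of such algorithms leaves an additive term $S^2AN$, because the estimated values depend on the estimated kernel. With heavy tails this term is never of lower order, since the cut-off has to grow with $T$. For $1<p<2$, every $N$ gives $S^2AN+TN^{1-p}\ge (S^2A)^{1-1/p}T^{1/p}$. Thus the dependence between values and data has to be handled differently even to get the leading term right.

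\subsection{Related Work}
\textbf{Uncertain Episode Lengths}: The closest work is~\cite{MRG+23}. We take from it the model, the translation into general discounting, and the idea of estimating $\gamma$ from the observed lengths. We know of no later improvement for general distributions.

\textbf{Episodic Reinforcement Learning}: For a fixed horizon $H$ and a stationary kernel, the MVP algorithm~\cite{ZJD21} improves on UCB-VI~\cite{AOM17} and has regret $\tO(H\sqrt{SAT}+HS^2A)$. Zhou et al.~\cite{ZZFD26} remove the logarithms of $H$ at the price of a larger additive term. Zhang, Chen, Lee and Du~\cite{ZCLD24} obtain $\tO(\sqrt{SAH^3T})$ with no additive term when each step has its own kernel. Our Lemma~\ref{lem:records} builds on their union bound over ``profiles'' of visit counts. Our proof of optimism adapts the monotone bonus of~\cite{ZJD21}.

\textbf{Stochastic Shortest Path}: A geometric length can be modelled by a goal state that is entered with probability $1-\gamma$ at each step. The leading term $\sqrt{SAT}/(1-\gamma)$ in the last row of the table is therefore already implicit in~\cite{CEMR21,TZD+21}, with an additive term quadratic in $S$. This reduction relies on the geometric distribution being memoryless.

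\textbf{Other Related Work}: Estimating differences of value functions from fresh samples is a standard device when a simulator is available~\cite{SWWY18}. Jin et al.~\cite{JKSW24} combine it with truncation of the change between iterates. The recent preprint~\cite{MF26} splits the change into dyadic pieces within optimistic value iteration, and is the closest predecessor of our estimator. We index the pieces as in a Fenwick tree~\cite{Fen94}. Consulting held-out data only through a few pass/fail answers is the idea behind the reusable holdout~\cite{DFH+15}. Our lower bound uses the averaging argument for bandits of~\cite{ACFS02}.

\section{Model}\label{sec:model}
The MDP has a set $\calS$ of $S$ states, $A$ actions, a known reward function $r(x,a)\in[0,1]$, and an unknown kernel $P$. For a pair $z=(x,a)$ we write $P_z$ for the law of the next state. There are $T$ episodes.
\begin{itemize}
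\item Episode $k$ starts in a state $x_{k,1}$, which may depend arbitrarily on the earlier episodes. The learner picks a policy $\pi_k$, which may be history-dependent.
\item A length $H_k\ge1$ is drawn independently of the past and of the transitions. The learner follows $\pi_k$ and observes $H_k$ transitions. It learns $H_k$ only when the episode stops.
\end{itemize}
We allow the $H_k$ to have different laws, and assume that $\mu=\max_k\E[H_k]$ is finite. When the laws coincide, as in~\cite{MRG+23}, we drop the index $k$. For a distribution $p$ and a function $f$ on $\calS$, we write $pf$ for the mean and $\sigma(p,f)$ for the standard deviation.

\subsection{Episode Lengths as General Discounting}
Let $\gamma_k(h)=\Pr(H_k\ge h)$ and $\Gamma_k(h)=\sum_{j\ge h}\gamma_k(j)$. For a summable sequence $g\ge0$, let
\[
V^\pi(x;g)=\E_\pi\Big[\sum_{h\ge1}g(h)\,r(x_h,a_h)\,\Big|\,x_1=x\Big],\qquad V^\star(x;g)=\sup_\pi V^\pi(x;g).
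\]
The expected reward of $\pi$ in episode $k$ is $V^\pi(x_{k,1};\gamma_k)$.

\begin{definition}
The regret is $\reg(T)=\sum_{k=1}^T\big(V^\star(x_{k,1};\gamma_k)-V^{\pi_k}(x_{k,1};\gamma_k)\big)$.
\end{definition}

This is the quantity bounded in the main theorem of~\cite{MRG+23}. Its comparator knows the kernel and the law of $H_k$, but not the value of $H_k$.\footnote{Lemma~1 of~\cite{MRG+23} states that this quantity also bounds the regret against a comparator that is told $H_k$ in advance. That statement fails, and we do not use it. Let $H$ be uniform on $\{1,3\}$. Suppose one first action pays $1$ now and nothing later, and the other pays nothing now and $1$ at every later step. Every policy earns $1$ in expectation, while the informed comparator earns $3/2$.} For general laws we extend~\eqref{eq:psi} by setting
\[
m_k(N)=\E[(H_k\wedge N)^2],\qquad \Delta_k(N)=\E[(H_k-N)_+]=\Gamma_k(N+1),
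\]
\[
\Psi=\inf_{N}\Big\{\sqrt{SA\textstyle\sum_k m_k(N)}+\textstyle\sum_k\Delta_k(N)\Big\}.
\]
These quantities enter the upper bounds through one inequality. Since $\Gamma_k(s)\le\E[H_k\one\{H_k\ge s\}]$, Cauchy--Schwarz gives
\begin{equation}\label{eq:tail}
\Gamma_k(s)\le\sqrt{\gamma_k(s)\,m_k(N)}+\Delta_k(N)\qquad\text{for all }s\ge1,\ N\ge0 .
\end{equation}

\section{Algorithm: Multiscale Value Iteration under General Discounting}\label{sec:alg}
A \emph{forecast} is a non-increasing sequence $g$ with values in $\{0\}\cup[1/T,1]$ and finite support $[d]=\{1,\dots,d\}$, where $d\ge0$. In episode $k$ the algorithm plans with a forecast $g_k$ of $\gamma_k$, which must be a function of $H_1,\dots,H_{k-1}$ only. If $\gamma_k$ is known, we take
\begin{equation}\label{eq:known}
g_k(h)=\gamma_k(h)\,\one\{\gamma_k(h)\ge1/T\}.
\end{equation}
Fix a forecast $g$ and let $G(h)=\sum_{j\ge h}g(j)$. The optimal values under $g$ satisfy
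\[
W^\star_h(x)=\max_a\{g(h)r(x,a)+P_{x,a}W^\star_{h+1}\},\qquad W^\star_h=0\ \text{ for }h>d,
\]
and $W_1^\star=V^\star(\cdot\,;g)$. Subtracting consecutive equations gives $\max(W^\star_h-W^\star_{h+1})\le g(h)-g(h+1)+\max(W^\star_{h+1}-W^\star_{h+2})$. By backward induction,
\begin{equation}\label{eq:lip}
W^\star_h\le W^\star_{h+1}+g(h).
\end{equation}
The algorithm computes estimates $W_h$ of $W_h^\star$, and clips them so that $0\le W_h-W_{h+1}\le g(h)$.

\paragraph{Dyadic increments.} The \emph{width} $w(v)$ of an integer $v\ge1$ is the largest power of two that divides it. Let $v^+=v+w(v)$ and $\calC(h)=\{h,h^+,h^{++},\dots\}\cap[d]$. The elements of $\calC(h)$ are the numbers $2^i\lceil h/2^i\rceil\le d$ with $i\ge0$. They have distinct widths, and for $v\in[d]$,
\begin{equation}\label{eq:chain}
v\in\calC(h)\iff v-w(v)<h\le v .
\end{equation}
Put $U_v=W_v-W_{v^+}$ and $\rho_v=G(v)-G(v^+)$, with $W_v=0$ for $v>d$. Then
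\begin{equation}\label{eq:decomp}
0\le U_v\le\rho_v,\qquad W_h=\sum_{v\in\calC(h)}U_v,\qquad G(h)=\sum_{v\in\calC(h)}\rho_v .
\end{equation}
We estimate each $P_zU_v$ from its own samples. The share of the data given to $v\in[d]$ is
\[
q_v=\frac{\rho_v}{Z\,G(v)},\qquad\text{where } Z=\sum_{v\in[d]}\frac{\rho_v}{G(v)} .
\]

\paragraph{Data.} The transitions observed from a pair $z$, at whatever step, are listed in order and cut into consecutive batches $j=0,1,\dots$. Batch $j$ consists of $2^j$ \emph{planning} samples followed by $2^j$ \emph{validation} samples. Only the last batch completed before the current episode is used. If this is batch $j$, we set $n(z)=2^j$. If there is none, we set $n(z)=0$.

The $i$-th planning sample of batch $j$ has \emph{position} $i/2^j$. Let $\theta_v=\sum_{v\le v'\le d}q_{v'}$. We write $\hP_{z,v}$ for the empirical distribution of the planning samples with position in $(\theta_{v+1},\theta_v]$. There are more than $n(z)q_v-1$ of them. If there are none, means and standard deviations under $\hP_{z,v}$ are defined to be $0$. We write $\tP_z$ for the empirical distribution of the validation samples.

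\begin{algorithm}[t]
\DontPrintSemicolon
\KwInput{Number of episodes $T$, confidence $\delta$, a rule producing forecasts $g_k$.}
Set $\lambda(z)\leftarrow1$ for all pairs $z$.\;
\For{$k=1,\dots,T$}{
 Let $g=g_k$, with support $[d]$, and let $(W,F)\leftarrow\textsc{Plan}(g,n,\lambda)$.\;
 \While{some pair $z$ with $n(z)\ge1$ fails the test \eqref{eq:test}}{
  Double $\lambda(z)$ for the first such pair, and let $(W,F)\leftarrow\textsc{Plan}(g,n,\lambda)$.\;}
 \For{$h=1,\dots,d$, as long as the episode lasts}{
  Let $x$ be the current state.\;
  \eIf{$W_h(x)>W_{h+1}(x)$}{Play the first action that maximizes $g(h)r(x,a)+F_{h+1}(x,a)$.\;}{Skip: advance $h$ without taking a step in the environment.\;}}
 Play a fixed action in any remaining steps. Store all transitions and update $n$.\;}
\caption{Multiscale UCB-VI\label{alg:main}}
\end{algorithm}

\paragraph{Description of the Learning Algorithm.} The procedure \textsc{Plan} (Appendix~\ref{app:plan}) performs backward induction on the planning samples. It forms an upper estimate $F_h(z)$ of $P_zW_h$ by adding, over $v\in\calC(h)$, the empirical mean of $U_v$ and a Bernstein bonus. In the bonus, a multiplier $\lambda(z)$ replaces the usual logarithm. Algorithm~\ref{alg:main} doubles the multipliers until every pair with $n=n(z)\ge1$ passes the test
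\begin{equation}\label{eq:test}
F_h(z)\ \ge\ \tP_zW_h+\sigma(\tP_z,W_h)\sqrt{\frac{L(h,n)}{n}}+\frac{3G(h)L(h,n)}{n}\qquad\text{for all }h\in[d],
\end{equation}
where $L(h,n)=72\ln(16SATh^2n/\delta)$. It then acts greedily according to an internal clock $h$. If $W_h(x)=W_{h+1}(x)$, the clock advances and no action is taken. The clock thus never lags behind the true step number, and so $g(h)$ never overstates the forecast weight of a reward.

\section{Analysis}
\begin{theorem}[Informal]\label{thm:main}
With high probability, Algorithm~\ref{alg:main} has regret $\tO\big(\Psi+\sum_{k}\|g_k-\gamma_k\|_1\big)$. With the forecasts~\eqref{eq:known}, its regret is $\tO(\Psi)$.
\end{theorem}

The formal statement is Theorem~\ref{thm:formal}. We now evaluate $\Psi$ for identically distributed lengths.

\begin{corollary}\label{cor:poly}
Let $\gamma(h)=h^{-p}$ and $T\ge SA$. Then $\Psi$, and hence the regret, is $\tO(\sqrt{SAT})$ for $p\ge2$, and $\tO\big((SA)^{1-1/p}T^{1/p}/(p-1)\big)$ for $1<p<2$.
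\end{corollary}

\begin{corollary}\label{cor:geom}
We always have $\Psi\le\sqrt{SAT\,\E[H^2]}$. For $\gamma(h)=\gamma^{h-1}$, the regret is $\tO(\sqrt{SAT}/(1-\gamma))$ for every $T$.
\end{corollary}

\paragraph{Proof Sketch of Theorem~\ref{thm:main}.} The argument has four steps.
\begin{itemize}
\item Any plan that passes the test is optimistic. This needs concentration of the validation samples only for the fixed functions $W^\star_h$.
\item Once the counts and multipliers are fixed, $U_v$ does not depend on the samples that evaluate it. The whole history of counts and multipliers can be written with $\tO(SA)$ bits. We pay for a union bound over these histories once for all pairs together. A single multiplier may become large, but the multipliers sum to $\tO(SA)$.
\item On any interval $[s,t]$ of the clock, the plan overestimates the reward by at most $G(s)\min\{1,\tO(\sqrt X)\}$. Here $X$ is roughly the expected sum of $\lambda(z)/n(z)$ over the interval, capped at $1$. The main work is a bound on the total variance of the increments $U_v$ along a trajectory.
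\item We cut the clock into $O(\log T)$ intervals, according to the dyadic size of $\gamma_k$. Late intervals are rarely observed, but they also carry little reward. Inequality~\eqref{eq:tail} balances these two effects.
\end{itemize}

\section{Learning the Discount Function}\label{sec:unknown}
Theorem~\ref{thm:main} accepts a new forecast in every episode, so $\gamma$ can be learned without restarting the algorithm. Fix a window $K\in[T]$. For $k\ge2$, let $\widehat\gamma_k(h)$ be the fraction of the last $K_k=\min\{K,k-1\}$ episodes that had length at least $h$. Set $g_1=0$ and
\begin{equation}\label{eq:empirical}
g_k(h)=\widehat\gamma_k(h)\,\one\Big\{\widehat\gamma_k(h)\ge\frac{6\ln(4Th^2/\delta)}{K_k}\Big\}.
\end{equation}
This is a forecast, because the threshold increases with $h$. The threshold prevents a few very long episodes from distorting it.

\begin{theorem}\label{thm:unknown}
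Suppose the lengths share an unknown law with finite mean. With probability at least $1-5\delta$, Algorithm~\ref{alg:main} with the forecasts~\eqref{eq:empirical} and $K=T$ has regret $\tO(\Psi)$. In particular, it attains the rates of Corollaries~\ref{cor:poly} and~\ref{cor:geom}.
\end{theorem}

A shorter window tracks a law that changes. The cost of the change has no polynomial dependence on $S$ or $A$.

\begin{corollary}\label{cor:drift}
Suppose that $\E[H_k^2]\le m$ for all $k$ and $\sum_{k<T}\|\gamma_{k+1}-\gamma_k\|_1\le\Upsilon$, for known $m,\Upsilon>0$. Let $K=\min\{T,\lceil(\sqrt m\,T/\Upsilon)^{2/3}\rceil\}$. With probability at least $1-5\delta$,
\[
\reg(T)\le\tO\big(\sqrt{mSAT}+(m\Upsilon)^{1/3}T^{2/3}\big).
\]
\end{corollary}

\section{Lower Bound}
\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $S\ge6$, $A\ge2$ and $T\ge1$, and let the lengths share any law with finite mean $\mu$. For every algorithm, even one that knows this law, there is an MDP with i.i.d.\ starting states on which
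\[
\E[\reg(T)]\ \ge\ \frac{c\,\gamma(2)}{\sqrt{\ln(e\mu T)}}\;\Psi .
\]
\end{theorem}

Some dependence on $\gamma(2)$ is necessary. If all episodes have length one, the greedy policy has no regret.

The hard MDPs place a bandit problem behind three waiting states. The expected wait can be tuned to any scale. The bandit is then seen mostly in episodes of that scale, and a wrong arm is paid for during the rest of the episode. One scale produces the first term of~\eqref{eq:psi}, and a larger scale produces the second.

\section{Conclusion}
Up to logarithmic factors and the factor $\gamma(2)$, the regret forced by random episode lengths is $\Psi$, whether or not their law is known. For polynomial tails, the rate changes at $p=2$, where the second moment becomes infinite. We have not optimized the logarithmic factors, and we do not claim that the drift term of Corollary~\ref{cor:drift} is optimal. It would be interesting to find the analogue of $\Psi$ for fully adversarial lengths, measured against the best fixed policy.

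\appendix
\section{Pseudocode of \textsc{Plan}}\label{app:plan}
\begin{algorithm}[H]
\DontPrintSemicolon
\KwInput{Forecast $g$ with support $[d]$, counts $n(\cdot)$, multipliers $\lambda(\cdot)$. Only planning samples are read.}
Set $W_h=0$ and $F_h=0$ for $h>d$.\;
\For{$h=d,\dots,1$}{
 \For{each state $x$}{
  $Q_h(x)\leftarrow\max_a\{g(h)r(x,a)+F_{h+1}(x,a)\}$.\;
  $W_h(x)\leftarrow\min\big\{W_{h+1}(x)+g(h),\ \max\{W_{h+1}(x),Q_h(x)\}\big\}$.\;}
 $U_h\leftarrow W_h-W_{h^+}$.\;
 \For{each pair $z$}{
  \eIf{$n(z)=0$}{$F_h(z)\leftarrow G(h)$.\;}{
  $F_h(z)\leftarrow F_{h^+}(z)+\hP_{z,h}U_h+\sigma(\hP_{z,h},U_h)\sqrt{\dfrac{\lambda(z)}{n(z)q_h}}+\dfrac{2\rho_h\lambda(z)}{n(z)q_h}$.\;}}}
\Return $(W,F)$.\;
\caption{\textsc{Plan}}
\end{algorithm}

\section{Proof of Theorem~\ref{thm:main} and Related Corollaries}
Let $\delta\in(0,1/2)$, $D=\lceil\mu T/\delta\rceil$ and $\iota=\ln(eSATD/\delta)$. The algorithm does not need to know $D$ or $\iota$. All constants hidden in $O(\cdot)$ are absolute.

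\begin{theorem}\label{thm:formal}
Suppose that $g_k(h)=0$ whenever $h>\max\{D,H_1,\dots,H_{k-1}\}$. With probability at least $1-4\delta$, Algorithm~\ref{alg:main} satisfies
\[
\reg(T)=O\Big(\iota^{9/2}\,\Psi+\iota\sum_{k=1}^T\|g_k-\gamma_k\|_1\Big)
\]
and makes $T+O(SA\iota)$ calls to \textsc{Plan}, each taking time polynomial in $S,A,T,D$. The forecasts~\eqref{eq:known} satisfy the hypothesis, and for them $\sum_k\|g_k-\gamma_k\|_1\le\Psi$.
\end{theorem}

We generate the transitions in advance. Each pair $z$ has an infinite list of independent samples from $P_z$, and the $i$-th visit to $z$ uses the $i$-th sample. The lists are independent of each other and of the lengths. All batches are thus defined, whether or not they are ever observed. If we condition on all the lengths, the forecasts become fixed and the law of the lists is unchanged.

We use Bernstein's inequality in the following form. Take $n$ independent variables, each within $\rho$ of its mean, with average variance at most $\sigma^2$. With probability at least $1-2e^{-y}$, their average is within $\sigma\sqrt{2y/n}+\rho y/n$ of its expectation.

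\subsection{Properties of a single plan}
Let $\widehat p$ be the empirical distribution of $n\ge0$ samples from $p$. Let $f:\calS\to[0,\rho]$ and $0<\nu\le n+1$. Define the \emph{deviation} $\dev(\widehat p,f;\rho,\nu)$ as the least $u\ge1$ such that
\begin{equation}\label{eq:dev}
|\widehat pf-pf|\le\sigma(p,f)\sqrt{u/\nu}+\rho u/\nu
\qquad\text{and}\qquad
|\sigma(\widehat p,f)-\sigma(p,f)|\le\rho\sqrt{u/\nu}.
\end{equation}
Both left-hand sides are at most $\rho$, so $\dev\le\max\{1,\nu\}$. In particular $\dev=1$ when $n=0$.

\begin{lemma}\label{lem:dev}
For a fixed $f$ and independent samples, $\Pr(\dev>72y)\le4e^{-y}$ for all $y>0$. Consequently $\E[e^{\dev/144}]\le4$.
\end{lemma}
\begin{proof}
We may assume $n\ge1$ and $y\ge1$. Let $\sigma=\sigma(p,f)$, $\eta=\sqrt{y/n}$ and $\phi=(f-pf)^2$. The function $\phi$ has mean $\sigma^2$, values in $[0,\rho^2]$, and variance at most $\rho^2\sigma^2$. So with probability at least $1-4e^{-y}$,
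\[
|\widehat pf-pf|\le\sqrt2\sigma\eta+\rho\eta^2,\qquad|\widehat p\phi-\sigma^2|\le\sqrt2\rho\sigma\eta+\rho^2\eta^2 .
\]
Take $u=72y$. Since $\nu\le2n$, we have $\sqrt{u/\nu}\ge6\eta$, which gives the first part of~\eqref{eq:dev}.

The second part is trivial if $\eta>1$, so let $\eta\le1$. Put $b=|\sqrt{\widehat p\phi}-\sigma|$. Then $b\max\{\sigma,b\}\le|\widehat p\phi-\sigma^2|$, which forces $b\le(\sqrt2+1)\rho\eta$. Moreover $\widehat p\phi=\sigma(\widehat p,f)^2+(\widehat pf-pf)^2$, so
\[
|\sqrt{\widehat p\phi}-\sigma(\widehat p,f)|\le|\widehat pf-pf|\le(\sqrt2+1)\rho\eta .
\]
The two errors add up to less than $6\rho\eta$. Finally, $\E[e^{\dev/144}]\le\int_0^\infty\min\{1,4t^{-2}\}\,dt=4$.
\end{proof}

Consider any output of \textsc{Plan}, and a pair $z$ with $n=n(z)\ge1$. Let $u(z)$ be the largest of the $2d$ deviations
\begin{equation}\label{eq:indices}
\dev(\hP_{z,v},U_v;\rho_v,nq_v),\qquad\dev(\tP_z,W_v;G(v),n),\qquad v\in[d],
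\end{equation}
all taken with respect to $P_z$. If $d=0$, let $u(z)=1$. Define
\[
b_v(z,y)=\sigma(P_z,U_v)\sqrt{\frac{y}{nq_v}}+\frac{\rho_vy}{nq_v},\qquad B_h(z,y)=\sum_{v\in\calC(h)}b_v(z,y),\qquad\Lambda(z)=\max\{u(z),\lambda(z)\}.
\]

\begin{lemma}\label{lem:plan}
For every such pair $z$ and every $h\in[d]$:
\begin{enumerate}
\item[(i)] $|\tP_zW_h-P_zW_h|\le B_h(z,u(z))$;
\item[(ii)] $F_h(z)\le P_zW_h+4B_h(z,\Lambda(z))$;
\item[(iii)] if $\lambda(z)\ge36\max\{u(z),L(d,n)\}$, then the inequality in~\eqref{eq:test} holds.
\end{enumerate}
\end{lemma}
\begin{proof}
We suppress $z$. Standard deviation is subadditive and $q_v\le1$, so~\eqref{eq:decomp} gives
\begin{equation}\label{eq:dominate}
\sigma(P,W_h)\sqrt{y/n}+G(h)y/n\le B_h(y).
\end{equation}
This proves (i). By~\eqref{eq:dev}, the increment $F_v-F_{v^+}$ is within $b_v(u)+\rho_v\sqrt{u\lambda}/(nq_v)$ of
\[
PU_v+\sigma(P,U_v)\sqrt{\lambda/(nq_v)}+2\rho_v\lambda/(nq_v).
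\]
Hence it is at most $PU_v+4b_v(\Lambda)$, and summing over $\calC(h)$ gives (ii).

For (iii), let $y=\max\{u,L(d,n)\}$ and $\lambda\ge36y$. The increment is then at least $PU_v-b_v(u)+b_v(\lambda)\ge PU_v+5b_v(y)$. So $F_h\ge PW_h+5B_h(y)$. By~\eqref{eq:dev}, the right-hand side of~\eqref{eq:test} is at most $PW_h+2\sigma(P,W_h)\sqrt{y/n}+5G(h)y/n$. Now apply~\eqref{eq:dominate}.
\end{proof}

Since $u(z)\le n(z)$, part (iii) shows that the while loop of Algorithm~\ref{alg:main} always ends.

\begin{lemma}\label{lem:super}
If $z=(x,a)$ has $n(z)\ge1$ and passes the test, then $\tP_zW_h\le W_h(x)+g(h)$ for all $h$.
\end{lemma}
\begin{proof}
The claim is trivial for $h>d$. Suppose it holds for $h+1$. Then $\tP_zW_{h+1}\le W_{h+1}(x)+g(h)$, because $g$ is non-increasing. The test gives $\tP_zW_{h+1}\le F_{h+1}(z)\le Q_h(x)$. The value $W_h(x)$ is at least the smaller of these two upper bounds, so $\tP_zW_{h+1}\le W_h(x)$. Finally, use $W_h\le W_{h+1}+g(h)$.
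\end{proof}

\begin{lemma}\label{lem:optimism}
With probability at least $1-\delta$, the plan executed in each episode $k$ satisfies $W_1\ge V^\star(\cdot\,;g_k)$.
\end{lemma}
\begin{proof}
Condition on the lengths, which fixes the functions $W_h^\star$ of every episode. Apply Lemma~\ref{lem:dev} to every episode, pair, index $h\in[d]$, and batch size $n=2^j$. All the inequalities $\dev(\tP_z,W_h^\star;G(h),n)\le L(h,n)$ hold, except with probability $\sum_{h\ge1}\sum_{j\ge0}\delta/(4h^22^j)<\delta$.

On this event we prove $W_h\ge W^\star_h$ and $F_h(z)\ge P_zW_h^\star$ by backward induction. Both are trivial for $h=d+1$. Suppose they hold for $h+1$. Then $Q_h\ge W_h^\star$, and $W_{h+1}+g(h)\ge W^\star_h$ by~\eqref{eq:lip}. So $f=W_h-W_h^\star$ takes values in $[0,G(h)]$.

If $n(z)=0$, then $F_h(z)=G(h)\ge P_zW^\star_h$. Otherwise let $\eta=L(h,n(z))/n(z)$. We have $\sigma(\tP_z,f)\sqrt\eta\le\sqrt{G(h)\eta\,\tP_zf}\le\tP_zf+G(h)\eta$. Therefore
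\[
P_zW^\star_h\le\tP_zW^\star_h+\sigma(\tP_z,W^\star_h)\sqrt\eta+2G(h)\eta
\le\tP_zW_h+\sigma(\tP_z,W_h)\sqrt\eta+3G(h)\eta\le F_h(z).\qedhere
\]
\end{proof}

\subsection{The sum of the multipliers}
Let $\Omega_0$ be the event that $H_k\le D$ for all $k$. By Markov's inequality, $\Pr(\Omega_0)\ge1-\delta$. On $\Omega_0$, all forecasts are supported in $[D]$ and at most $TD$ transitions are observed. Put
\[
\bar L=L(D,TD)=O(\iota),\qquad J=\lceil\log_2(72\max\{TD,\bar L\})\rceil=O(\iota).
\]
On $\Omega_0$, each pair completes at most $J$ batches. By Lemma~\ref{lem:plan}(iii) and $u(z)\le TD$, its multiplier is doubled at most $J$ times. This gives the claimed number of calls to \textsc{Plan}.

\begin{lemma}\label{lem:records}
Outside an event of probability $\delta$, the following holds on $\Omega_0$. There are numbers $\bar\Lambda(z)\ge1$ with $\sum_z\bar\Lambda(z)=O(SA\iota^2)$ such that every plan computed by the algorithm has $\Lambda(z)\le\bar\Lambda(z)$ for all $z$ with $n(z)\ge1$.
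\end{lemma}
\begin{proof}
Condition on a sequence of lengths in $\Omega_0$. A \emph{record} is a word in the $2SA$ letters ``$z$ completes a batch'' and ``$\lambda(z)$ is doubled'', in which each letter occurs at most $J$ times. There are at most $(2SA+1)^{2SAJ}=e^{O(SA\iota^2)}$ records.

Fix a record, without reference to the run of the algorithm. Each of its prefixes determines counts $n$ and multipliers $\lambda$. Consider the plans $\textsc{Plan}(g_k,n,\lambda)$ for all prefixes and all $k\in[T]$. Together they attach at most $I=2DT(2SAJ+1)$ deviations~\eqref{eq:indices} to each pair $z$. Let $\bar u(z)$ be the largest of these, or $1$ if there are none. Each deviation is computed from a function $f$ and a \emph{fixed} set of entries of the list of $z$.

Reveal the samples in the first $J$ batches of all pairs, one at a time. Start with the planning samples in increasing order of position, with ties broken in a fixed way. Then reveal the validation samples. In each of the plans, $W_v$ and $U_v$ depend only on planning samples with position at most $\theta_{v+1}$, whereas $\hP_{z,v}$ uses positions greater than $\theta_{v+1}$. No plan depends on validation samples. So for every deviation, $f$ is known before the first sample of its set is revealed. This holds although different forecasts have different thresholds $\theta_v$.

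Take one deviation $u$ with a nonempty set, and let $\mathcal G$ be the information available just before the first sample of this set. Consider the Doob martingale of
\[
e^{u/144}\big/\,\E[e^{u/144}\mid\mathcal G].
\]
It equals $1$ until that first sample. Afterwards it is obtained by integrating out the unrevealed samples of the set, which are independent of everything revealed. So it moves only when a sample of $z$ is revealed. By Lemma~\ref{lem:dev}, its final value is at least $e^{u/144}/4$. For an empty set we have $u=1$, and the constant martingale $1$ has the same properties.

Let $Y^z$ be the average of the martingales attached to $z$, or $1$ if there are none. Its final value is at least $e^{\bar u(z)/144}/(4I)$. At each step at most one of the $Y^z$ moves, so $\prod_zY^z$ is a martingale that starts at $1$. It follows that
\[
\E\Big[\exp\Big(\sum_z\bar u(z)/144\Big)\Big]\le(4I)^{SA}.
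\]
Apply Markov's inequality and a union bound. With probability at least $1-\delta$, every record satisfies $\sum_z\bar u(z)=O(SA\iota^2)$.

Now take the record of the actual run. Every plan computed by the algorithm is among those considered above, so it has $u(z)\le\bar u(z)$. By Lemma~\ref{lem:plan}(iii), $\lambda(z)$ is doubled only while it is below $36\max\{\bar u(z),\bar L\}$. Thus $\bar\Lambda(z)=72\max\{\bar u(z),\bar L\}$ has the required properties.
\end{proof}

For the plan executed in episode $k$, define $\kappa_k(z)=\Lambda(z)/n(z)$ if $n(z)\ge1$, and $\kappa_k(z)=1$ otherwise. This function depends only on $P$ and the earlier episodes. Let $\E_k$ denote expectation given those episodes and $x_{k,1}$. Let $z_{k,i}$ be the $i$-th pair visited in episode $k$, and put
\[
\xi_k=\min\Big\{1,\sum_{i=1}^{H_k}\kappa_k(z_{k,i})\Big\}.
\]

\begin{lemma}\label{lem:count}
With probability at least $1-3\delta$, the event $\Omega_0$ holds and $\sum_k\E_k[\xi_k]=O(SA\iota^3)$.
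\end{lemma}
\begin{proof}
Assume $\Omega_0$ and the conclusion of Lemma~\ref{lem:records}. At most $SAJ$ episodes complete a batch, and each has $\xi_k\le1$. In the other episodes, all visits to $z$ made while $n(z)=2^j$ fall into batch $j+1$, which has $2^{j+2}$ entries. They contribute at most $4\bar\Lambda(z)$ for each $j$. Visits made while $n(z)=0$ contribute at most $2$. Hence
\[
\sum_k\xi_k\le SAJ+2SA+4J\sum_z\bar\Lambda(z)=O(SA\iota^3).
\]
Since $e^{-\xi}\le1-\xi/2$ on $[0,1]$, the process $\exp\sum_{i\le k}(\frac12\E_i[\xi_i]-\xi_i)$ is a supermartingale. So $\sum_k\E_k[\xi_k]\le2\sum_k\xi_k+2\ln(1/\delta)$ with probability at least $1-\delta$.
\end{proof}

\subsection{The loss on an interval}
Fix an episode $k$, its starting state, and its executed plan, with $1\le d\le D$. In this subsection, expectations are over a fresh run of $\pi_k$ that is not cut off by $H_k$.

We index this run by the clock, and write $x_h$ for the state when the clock shows $h$. If the policy plays the pair $z_h$ at that time, set
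\[
P_h=P_{z_h},\qquad r_h=r(z_h),\qquad\kappa_h=\kappa_k(z_h),\qquad e_h=4B_{h+1}(z_h,\Lambda(z_h)).
\]
The quantity $e_h$ will be used only when $n(z_h)\ge1$. If the policy skips, let $P_h$ be the point mass at $x_h$, and set $r_h=\kappa_h=e_h=0$. In both cases $x_{h+1}\sim P_h$, and all these quantities are functions of $(h,x_h)$. For $1\le s\le t\le d$, define
\[
\mathcal L(s,t)=\E\Big[W_s(x_s)-W_{t+1}(x_{t+1})-\sum_{h=s}^tg(h)r_h\Big],\qquad X(s,t)=\E\Big[\min\Big\{1,\sum_{h=s}^t\kappa_h\Big\}\Big].
\]

\begin{lemma}\label{lem:interval}
There is an absolute constant $C$ such that $\mathcal L(s,t)\le G(s)\min\{1,\,C\iota^2\sqrt{X(s,t)}\}$.
\end{lemma}
\begin{proof}
Write $R=G(s)$ and $X=X(s,t)$. The bound $\mathcal L(s,t)\le R$ follows from $0\le W_h\le G(h)$.

Let $\ell=\lfloor\log_2d\rfloor+1$ be the number of widths. For indices $v$ of the same width, the intervals $[v-w(v),v^+)$ are disjoint. Using $g(h)/G(h)\le\ln(G(h)/G(h+1))$ for $h<d$, we get
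\begin{equation}\label{eq:Z}
1\le Z\le\ell\sum_{h=1}^d\frac{g(h)}{G(h)}\le\ell\Big(1+\ln\frac{G(1)}{G(d)}\Big)\le\ell\,(1+\ln(DT)).
\end{equation}

\emph{Step 1: stopping.} Let $\tau$ be the first $h\in[s,t]$ with $\kappa_s+\dots+\kappa_h\ge1$, or $t+1$ if there is none. This is a stopping time, and
\[
\Pr(\tau\le t)\le X,\qquad\E\sum_{s\le h<\tau}\kappa_h\le X .
\]
Every pair played at a time $s\le h<\tau$ has $n(z_h)\ge1$ and passes the test. At these times we claim that
\begin{align}
W_h(x_h)-P_hW_{h+1}&\le g(h)r_h+e_h,\label{eq:sub}\\
W_v(x_h)-P_hW_v&\ge-g(h)-e_h\qquad\text{if }v\in\calC(h+1)\text{ or }v>d.\label{eq:sup}
\end{align}
At a skip, both left-hand sides vanish. Otherwise $W_h(x_h)>W_{h+1}(x_h)$, which implies $W_h(x_h)\le Q_h(x_h)=g(h)r_h+F_{h+1}(z_h)$. Lemma~\ref{lem:plan}(ii) then gives~\eqref{eq:sub}. Inequality~\eqref{eq:sup} is trivial for $v>d$. For $v\in\calC(h+1)$ it follows from Lemmas~\ref{lem:super} and~\ref{lem:plan}(i), since $g(v)\le g(h)$ and $\calC(v)\subseteq\calC(h+1)$.

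Let $\calE=\E\sum_{s\le h<\tau}e_h$, which is finite. Sum~\eqref{eq:sub} up to $\tau$, and use $W_\tau\le R$ when $\tau\le t$. This gives
\begin{equation}\label{eq:loss}
\mathcal L(s,t)\le\calE+RX .
\end{equation}

\emph{Step 2: total variance of the increments.} We show that
\begin{equation}\label{eq:var}
\calV:=\E\sum_{s\le h<\tau}\ \sum_{v\in\calC(h+1)}\frac{\sigma(P_h,U_v)^2}{\rho_v}\ \le\ 4\ell\,(R+\calE).
\end{equation}
Fix $v$ with $s<v\le d$. By~\eqref{eq:chain}, it appears in this sum exactly at the times $\alpha\le h<\beta$, where $\alpha=\max\{s,v-w(v)\}$ and $\beta=\max\{\alpha,\min\{v,\tau\}\}$. Here $\alpha$ is deterministic and $\beta\le v$ is a stopping time. At such a time, \eqref{eq:sup} for $v^+$ gives
\[
U_v(x_h)-P_hU_v\le W_v(x_h)-P_hW_v+g(h)+e_h .
\]
By~\eqref{eq:sup} for $v$, the right-hand side is nonnegative. For $y,y'\in[0,\rho_v]$ we have $y^2-y'^2\le2\rho_v(y-y')_+$. Therefore
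\begin{equation}\label{eq:onestep}
\frac{\sigma(P_h,U_v)^2}{\rho_v}\le\frac{P_h(U_v^2)-U_v(x_h)^2}{\rho_v}+2\big(W_v(x_h)-P_hW_v\big)+2g(h)+2e_h .
\end{equation}
We sum over $\alpha\le h<\beta$ and take expectations. Let $\calE_v=\E\sum_{\alpha\le h<\beta}e_h$. By optional stopping, the first term contributes at most $\rho_v$, and the second contributes $2\E[W_v(x_\alpha)-W_v(x_\beta)]$. The clipping ensures $W_v\le W_\alpha$ and $W_v\ge W_\beta-(G(\beta)-G(v))$. Together with~\eqref{eq:sub}, this gives
\[
\E[W_v(x_\alpha)-W_v(x_\beta)]\le\E[W_\alpha(x_\alpha)-W_\beta(x_\beta)+G(\beta)-G(v)]\le G(\alpha)-G(v)+\calE_v .
\]
The last two terms of~\eqref{eq:onestep} contribute at most $2(G(\alpha)-G(v))+2\calE_v$. So the contribution of $v$ to $\calV$ is at most $4(G(\alpha)-G(v^+))+4\calE_v$.

As $v$ ranges over one width, the intervals $[\alpha,v^+)$ are disjoint subsets of $[s,\infty)$. Each width therefore contributes at most $4R+4\calE$, which proves~\eqref{eq:var}.

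\emph{Step 3: solving for $\calE$.} For $v>s$, the choice of $q_v$ gives $\rho_v/q_v=ZG(v)\le ZR$. Hence
\[
e_h\le4\sum_{v\in\calC(h+1)}\Big(\sqrt{\frac{\sigma(P_h,U_v)^2}{\rho_v}\,ZR\kappa_h}+ZR\kappa_h\Big).
\]
Put $y=\ell^2ZX\ge X$. By Cauchy--Schwarz, $|\calC(h+1)|\le\ell$ and~\eqref{eq:var},
\[
\calE\le4\sqrt{\calV\,\ell ZRX}+4\ell ZRX\le8\sqrt{(R+\calE)Ry}+4Ry\le8R\sqrt y+\tfrac12\calE+36Ry .
\]
With~\eqref{eq:loss}, this yields $\mathcal L(s,t)\le16R\sqrt y+73Ry$. Since also $\mathcal L(s,t)\le R$, we obtain $\mathcal L(s,t)\le89R\sqrt y$. Finally, $\ell^2Z=O(\iota^4)$ by~\eqref{eq:Z}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:formal}}
\begin{proof}
Assume the conclusions of Lemmas~\ref{lem:optimism} and~\ref{lem:count}. Fix $N$, and write $m_k=m_k(N)$, $\Delta_k=\Delta_k(N)$ and $\eps_k=\|g_k-\gamma_k\|_1$.

Consider episode $k$, and let $g=g_k$. Replacing $\gamma_k$ by $g$ changes the value of any policy by at most $\eps_k$. An action taken at clock time $h$ occurs at a true step no later than $h$. Since $g$ is non-increasing and rewards are nonnegative, $V^{\pi_k}(x_{k,1};g)\ge\E\sum_{h\le d}g(h)r_h$. By optimism, the regret of the episode is at most
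\begin{equation}\label{eq:episode}
2\eps_k+W_1(x_{k,1})-\E\sum_{h\le d}g(h)r_h=2\eps_k+\sum_{[s,t]}\mathcal L(s,t),
\end{equation}
where the sum runs over any partition of $[d]$ into intervals.

Let $i_0=\lceil\log_2T\rceil$. We use the intervals $\{h\le d:2^{-i-1}<\gamma_k(h)\le2^{-i}\}$ for $0\le i<i_0$, and the final interval $\{h\le d:\gamma_k(h)\le2^{-i_0}\}$. Empty intervals are dropped. Since $G(s)\le\Gamma_k(s)+\eps_k$, inequality~\eqref{eq:tail} and Lemma~\ref{lem:interval} give
\[
\mathcal L(s,t)\le\eps_k+\Delta_k+\sqrt{\gamma_k(s)\,m_k}\;\min\{1,\,C\iota^2\sqrt{X(s,t)}\}.
\]
For the final interval, the last term is at most $\sqrt{m_k/T}$. For any other interval, $\gamma_k(s)\le2\gamma_k(t)$. The event $\{H_k\ge t\}$ is independent of the uninterrupted run, and on this event every action with clock time at most $t$ is actually taken. So $\gamma_k(t)X(s,t)\le\E_k[\xi_k]$. In both cases,
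\[
\mathcal L(s,t)\le\eps_k+\Delta_k+\sqrt{m_k\big(2C^2\iota^4\,\E_k[\xi_k]+1/T\big)} .
\]
There are $O(\iota)$ intervals. We sum~\eqref{eq:episode} over $k$, and apply Cauchy--Schwarz and Lemma~\ref{lem:count}:
\[
\reg(T)\le O(\iota)\Big(\sum_k(\eps_k+\Delta_k)+\sqrt{SA\,\iota^7\textstyle\sum_km_k}\Big).
\]
The events used do not depend on $N$, so we may take the infimum over $N$.

It remains to check the forecasts~\eqref{eq:known}. Since $h\gamma_k(h)\le\mu$, they vanish beyond $\mu T\le D$. Applying~\eqref{eq:tail} at the first $s$ with $\gamma_k(s)<1/T$ gives $\eps_k\le\sqrt{m_k/T}+\Delta_k$. Hence $\sum_k\eps_k\le\sqrt{\sum_km_k}+\sum_k\Delta_k$ for every $N$, and so $\sum_k\eps_k\le\Psi$.
\end{proof}

\subsection{Proof of Corollaries~\ref{cor:poly} and~\ref{cor:geom}}
\begin{proof}
We use the identity $m(N)=\sum_{h\le N}(2h-1)\gamma(h)$. For $\gamma(h)=h^{-p}$, take $N=\lceil(T/(SA))^{1/p}\rceil$. Then
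\[
T\Delta(N)\le\frac{TN^{1-p}}{p-1}\le\frac{(SA)^{1-1/p}T^{1/p}}{p-1},\qquad m(N)\le2\max\{1,N^{2-p}\}(1+\ln N).
\]
For $p\ge2$ and $T\ge SA$, we have $(SA)^{1-1/p}T^{1/p}\le\sqrt{SAT}$. For $1<p<2$, we have $\sqrt{SAT\,N^{2-p}}\le\sqrt2\,(SA)^{1-1/p}T^{1/p}$. This proves Corollary~\ref{cor:poly}.

For Corollary~\ref{cor:geom}, let $N\to\infty$ in~\eqref{eq:psi}. A geometric length has $\E[H^2]=(1+\gamma)/(1-\gamma)^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:unknown} and Corollary~\ref{cor:drift}}
The forecasts~\eqref{eq:empirical} vanish beyond the longest observed episode, so Theorem~\ref{thm:formal} applies to them. We only need to bound their error. For $k\ge2$, let $\bar\gamma_k$, $\bar\Gamma_k$, $\bar m_k$ and $\bar\Delta_k$ be the averages of $\gamma_i$, $\Gamma_i$, $m_i$ and $\Delta_i$ over the $K_k$ episodes in the window.

\begin{lemma}\label{lem:forecast}
With probability at least $1-\delta$, for all $2\le k\le T$ and $N\ge0$,
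\[
\|g_k-\bar\gamma_k\|_1\le O(\iota)\sqrt{\bar m_k(N)/K_k}+8\bar\Delta_k(N).
\]
\end{lemma}
\begin{proof}
For given $k$ and $h$, write $p=\bar\gamma_k(h)$ and $\eta=\ln(4Th^2/\delta)/K_k$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ we have $|\widehat\gamma_k(h)-p|\le\sqrt{2p\eta}+\eta$ for all $k$ and $h$. We claim that on this event
\[
|g_k(h)-p|\le4\min\{p,\sqrt{p\eta}\}.
\]
Suppose first that $\widehat\gamma_k(h)<6\eta$. Then $p\le7\eta+\sqrt{2p\eta}\le8\eta+p/2$, so $p\le16\eta$. The error is $p$, which is at most $4\sqrt{p\eta}$. Now suppose that $\widehat\gamma_k(h)\ge6\eta$. Then $p>2\eta$, since otherwise $\widehat\gamma_k(h)\le5\eta$. The error is at most $3\sqrt{p\eta}\le3p$. This proves the claim.

Use the bound $4\sqrt{p\eta}$ for $h\le N\wedge D$, where $\eta=O(\iota/K_k)$. By Cauchy--Schwarz,
\[
\sum_{h\le N\wedge D}\sqrt{\bar\gamma_k(h)}\le\Big(\sum_{h\le D}\frac1h\Big)^{1/2}\Big(\sum_{h\le N}h\bar\gamma_k(h)\Big)^{1/2}\le\sqrt{\iota\,\bar m_k(N)} .
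\]
The remaining $h$ contribute at most $4\bar\Delta_k(N)+4\bar\Gamma_k(D+1)$. We have $\bar\gamma_k(D+1)\le\mu/D\le1/K_k$. So~\eqref{eq:tail}, applied to the averaged law, gives $\bar\Gamma_k(D+1)\le\sqrt{\bar m_k(N)/K_k}+\bar\Delta_k(N)$.
\end{proof}

We also note that $\|g_1-\gamma_1\|_1=\Gamma_1(1)\le\sqrt{m_1(N)}+\Delta_1(N)$, and that $\sum_{k=2}^TK_k^{-1/2}\le3T/\sqrt K$.

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
Here $\bar\gamma_k=\gamma$ and $K=T$. For every $N$, the total forecast error is at most $O(\iota)\sqrt{T\,m(N)}+8T\Delta(N)$. It is therefore $O(\iota\Psi)$, and Theorem~\ref{thm:formal} gives $\reg(T)=O(\iota^{9/2}\Psi)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:drift}]
The regret never exceeds $\sqrt m\,T$, so we may assume $\Upsilon\le\sqrt m\,T$. Each change $\gamma_{i+1}-\gamma_i$ affects at most $K$ windows, so $\sum_{k\ge2}\|\bar\gamma_k-\gamma_k\|_1\le K\Upsilon$. Letting $N\to\infty$ in Lemma~\ref{lem:forecast} gives
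\[
\sum_k\|g_k-\gamma_k\|_1\le O(\iota)\frac{\sqrt m\,T}{\sqrt K}+K\Upsilon\le O(\iota)\big(\sqrt{mT}+(m\Upsilon)^{1/3}T^{2/3}\big).
\]
Since $\Psi\le\sqrt{mSAT}$, the claim follows from Theorem~\ref{thm:formal}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
Fix an algorithm, and let $\eta=SA/T$.

\paragraph{The instances.} There are two absorbing states, called good and bad. The reward is $1$ in the good state and $0$ in all other states. There are also $S'=\lfloor(S-2)/4\rfloor\ge S/9$ copies of a chain, which consists of three waiting states followed by a decision state. Any remaining states are never reached.

Under every action, a waiting state moves one place along the chain with probability $1/j$, and otherwise stays put. Here $j\ge1$ is an integer. Each copy $i$ has a special action $a_i^\star$. At its decision state, action $a$ leads to the good state with probability $\frac12+\eps\one\{a=a_i^\star\}$, and to the bad state otherwise.

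Each episode starts in a uniformly random copy. In the \emph{immediate} family of instances, it starts at the decision state. In the \emph{$j$-delayed} family, it starts at the first waiting state. Let $\zeta$ be the step at which an uninterrupted run is at the decision state. Its law does not depend on the policy or on the special actions. Put
\[
\alpha=\Pr(H\ge\zeta),\qquad\beta=\E[(H-\zeta)_+]=\E[\Gamma(\zeta+1)].
\]

\begin{lemma}\label{lem:bandit}
Each family contains an instance with $\E[\reg(T)]\ge\frac{T\beta}{96}\min\{1,\sqrt{\eta/\alpha}\}$.
\end{lemma}
\begin{proof}
We may assume $\beta>0$, and then $\alpha>0$. Let $\eps=\frac18\min\{1,\sqrt{S'A/(T\alpha)}\}$. A policy sees its starting state, so we may regard $\pi_k$ as chosen before that state is drawn. Define
\[
f_{i,a}=\frac1{T\beta}\sum_{k=1}^T\E_{\pi_k}\big[\Gamma(\zeta+1)\one\{a_\zeta=a\}\ \big|\ \text{start in copy }i\big].
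\]
This is the same function of $\pi_1,\dots,\pi_T$ in all instances of the family. It is nonnegative, and $\sum_af_{i,a}=1$. The expected regret equals
\[
\frac{T\beta\eps}{S'}\sum_{i=1}^{S'}\big(1-\E[f_{i,a_i^\star}]\big).
\]

Fix $i$ and the special actions of the other copies. Let $\mathbb P_a$ be the law of the whole interaction when $a_i^\star=a$. Let $\mathbb P_0$ be its law when copy $i$ has no special action. Let $T_a$ count the plays of $a$ at the decision state of copy $i$. By the chain rule,
\[
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_a)=-\tfrac12\ln(1-4\eps^2)\,\E_0[T_a]\le4\eps^2\,\E_0[T_a],\qquad\text{and}\qquad\sum_a\E_0[T_a]=\frac{T\alpha}{S'} .
\]
Pinsker's and Jensen's inequalities now give
\[
\frac1A\sum_a\E_a[f_{i,a}]\le\frac1A+\sqrt{\frac{2\eps^2T\alpha}{S'A}}\le\frac12+\frac{\sqrt2}8\le\frac34 .
\]
For uniformly random special actions, the expected regret is therefore at least $T\beta\eps/4$. The lemma follows because $S'\ge S/9$.
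\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $\gamma(2)>0$. Let $\calR$ be the supremum of $\E[\reg(T)]/T$ over the instances above. We write $\gtrsim$ for inequality up to an absolute constant. The immediate family has $\alpha=1$ and $\beta=\Gamma(2)$, so
\begin{equation}\label{eq:immediate}
\calR\gtrsim\Gamma(2)\min\{1,\sqrt\eta\}.
\end{equation}
If $\eta>1$, this suffices, because $\Psi\le T\mu$ and $\gamma(2)\mu=\gamma(2)(1+\Gamma(2))\le2\Gamma(2)$.

Now let $\eta\le1$, and define
\[
N=\max\{h:\gamma(h)\ge\eta\},\qquad M=\max_{h\le N}h\sqrt{\gamma(h)} .
\]
Then $1\le N\le\mu T$ and $M\ge N\sqrt\eta$. In the $j$-delayed family, $\zeta-1$ is a sum of three independent geometric variables with mean $j$. Jensen's inequality gives $\beta\ge\E[(H-3j-1)_+]=\Gamma(3j+2)$. Each of the three variables is at most $h$ with probability at most $\min\{1,h/j\}$. Hence
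\[
\alpha\le\frac{\E[(H\wedge j)^3]}{j^3}\le\frac3{j^3}\sum_{h\le j}h^2\gamma(h)\le3\max\Big\{\frac{M^2}{j^2},\ \eta\Big\}.
\]
The last step uses $h^2\gamma(h)\le M^2$ for $h\le N$, and $\gamma(h)<\eta$ for $h>N$. By Lemma~\ref{lem:bandit},
\begin{equation}\label{eq:delayed}
\calR\gtrsim\Gamma(3j+2)\min\{1,\ j\sqrt\eta/M\}\qquad\text{for every }j\ge1 .
\end{equation}

\emph{The first term.} Let $h_0\le N$ attain $M$. If $h_0<8$, then $M<8$, and~\eqref{eq:immediate} gives $\calR\gtrsim\gamma(2)M\sqrt\eta$. Otherwise take $j=\lfloor h_0/4\rfloor\ge h_0/8$. Then $j\sqrt\eta\le M$ and
\[
\Gamma(3j+2)\ge(h_0-3j-1)\gamma(h_0)\ge h_0\gamma(h_0)/8 .
\]
So~\eqref{eq:delayed} gives $\calR\gtrsim h_0^2\gamma(h_0)\sqrt\eta/M=M\sqrt\eta$. In both cases, $\calR\gtrsim\gamma(2)M\sqrt\eta$.

\emph{The second term.} Take $j=\lceil M/\sqrt\eta\rceil$, so that $N\le j\le2M/\sqrt\eta$. Then~\eqref{eq:delayed} gives $\calR\gtrsim\Gamma(3j+2)$. Since $\gamma(h)<\eta$ for $h>N$,
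\[
\Delta(N)=\Gamma(N+1)\le\Gamma(3j+2)+4j\eta\le\Gamma(3j+2)+8M\sqrt\eta .
\]
Combining this with the bound for the first term, we obtain
\[
T\calR\gtrsim\gamma(2)\big(M\sqrt{SAT}+T\Delta(N)\big).
\]
Finally, $m(N)\le2\sum_{h\le N}h\gamma(h)\le2M^2\ln(eN)\le2M^2\ln(e\mu T)$. Therefore $\Psi\le\sqrt{2\ln(e\mu T)}\,\big(M\sqrt{SAT}+T\Delta(N)\big)$, which proves the theorem.
\end{proof}

\end{document}
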